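# Strategyproof and Ex-Ante Efficient Facility Location on a Circle, and the Price of Local Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a circle, every deterministic facility location mechanism that is strategyproof and Pareto efficient is a dictatorship. We show that randomization removes this impossibility, even when efficiency is required ex ante, against all lotteries. For every number of agents $n$ we give an anonymous, ex-ante efficient mechanism that is strategyproof in expectation: start at a uniformly random point and walk in the direction the majority prefers. It always ends at a local minimum of the social cost and is a 2-approximation. For odd $n$, its social cost is never above that of the PCD mechanism.

We also prove converse results. Every anonymous, strategyproof, ex-ante efficient mechanism selects a median when the agents lie in an open semicircle, and for odd $n$ its approximation ratio is at least $1/\ln 2-o(1)$. For odd $n$, every strategyproof mechanism that selects only local minima has ratio at least $2-O(\log\log n/\log n)$, so our mechanism is asymptotically optimal in that class.

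## 1 Introduction

### 1.1 Setting

A facility must be placed on a circle to serve $n$ agents, each of whom wants it near a privately known point. A mechanism turns the reported points into a lottery over locations, and an agent's cost is her expected distance from the facility. The mechanism is *strategyproof* if no agent can lower her cost by lying, and *anonymous* if it ignores the agents' names.

A basic welfare requirement is that no other lottery be at least as good for everyone and better for someone. This is *ex-ante efficiency*, which we call simply efficiency. It is much stronger than ex-post efficiency, which examines each realized location separately. For example, picking a random agent's report is ex-post efficient. But if three agents sit at $-t,0,t$ for a small $t$, choosing $0$ for sure helps the middle agent and hurts nobody.

On a line, the median is strategyproof, anonymous and efficient. We ask whether these properties can be combined on a circle, and at what social cost.

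### 1.2 Current Knowledge

Moulin (1980) characterized the deterministic strategyproof rules on a line. On a circle, Schummer and Vohra (2002) proved that only dictatorships are deterministic, strategyproof and onto. In other models, lotteries often fail to repair such impossibilities. With unrestricted cardinal preferences, strategyproofness and ex-ante efficiency still force dictatorship (Hylland, 1980). In random assignment they are incompatible with symmetry (Zhou, 1990).

Work on randomized mechanisms for the circle has focused on approximation. Random Dictator has ratio $2-2/n$ for the social cost (Alon et al., 2009). Meir (2019) introduced the Proportional Circle Distance (PCD) mechanism for odd $n$. Farjoun and Meir (2025) found its ratio for five agents to be $7-4\sqrt2$, and asked whether a better mechanism exists. Rogowski and Dziubiński (2025) obtained $7/4$ for odd $n$ by mixing PCD with Random Dictator, and Chan, Lin and Wang (2026) obtained $3/2$ for all $n\ge3$. For three agents, Rogowski and Dziubiński (2026) certified a lower bound of $1.0591$.

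For $n\ge3$, Random Dictator, PCD and their mixtures are all inefficient, by Lemma 2 below. We know of no earlier anonymous, strategyproof and efficient mechanism on the circle for any $n\geq 3$.

### 1.3 Contribution and Method

We start from two lemmas of Farjoun and Meir. An optimal location splits the agents evenly between its two sides, and when the agents leave a large arc empty, the median agent is optimal. They use these facts to analyze the optimum. We ask whether the *outcomes of a mechanism* can have the same properties.

1. **Existence.** For every $n$, our *Majority Walk* mechanism is strategyproof, anonymous and efficient, and selects only local minima of the social cost. For odd $n$ its social cost is at most that of PCD on every instance (Theorem 4).
2. **The median is forced.** Every anonymous, strategyproof, efficient mechanism selects a median whenever the agents lie in an open semicircle (Theorem 8). This is false on a line, where the leftmost report satisfies all three axioms.
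3. **A tight bound for local optimality.** For odd $n$, a strategyproof mechanism that selects only local minima, or merely only points with no strict majority on either side, has ratio at least $2-o(1)$ (Theorem 9). To beat Random Dictator by a constant, a mechanism must sometimes choose a location that a majority wants to move in the same direction.
4. **A bound for efficiency alone.** For odd $n$, every anonymous, strategyproof, efficient mechanism has ratio at least $1/\ln2-o(1)$, where $1/\ln 2\approx1.44$ (Theorem 10).

| Strategyproof mechanisms | Upper bound | Lower bound |
|---|---|---|
| All | $3/2$ (Chan et al.) | $1.0591$ for $n=3$ (Rogowski and Dziubiński) |
| Anonymous and efficient | $2$ \* | $1/\ln2-o(1)$, odd $n$ \* |
| Selecting only local minima | $2$ \* | $2-O(\log\log n/\log n)$, odd $n$ \* |

*Table 1: Approximation ratios on a circle. An asterisk marks a result of this paper.*

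Strategyproofness follows from an exact cost formula that is monotone in the majority's direction at every point. For efficiency, we weight the agents so that all possible outcomes become global minima at once. The tight lower bound builds on the two-cluster instances that are bad for PCD, replacing their single antipodal agent by many agents placed randomly at many scales.

## 2 Preliminaries

The circle is $C=\mathbb R/\mathbb Z$, with shortest-arc distance $d$. Clockwise is the increasing direction. The antipode of $y$ is $\hat y=y+\frac12$, so $d(x,y)+d(\hat x,y)=\frac12$. An instance is $\mathbf x=(x_1,\dots,x_n)\in C^n$, and a mechanism maps instances to Borel probability measures on $C$.

For a lottery $\nu$, put
$$c_\nu(x)=\mathbb E_{Y\sim\nu}\,d(x,Y),\qquad SC(\nu)=\sum_i c_\nu(x_i),\qquad OPT=\min_{y\in C}SC(y).$$
A mechanism's approximation ratio is the least $\gamma$ such that $SC\le\gamma\cdot OPT$ on all instances. A lottery $\nu$ is *efficient* if no $\nu'$ satisfies $c_{\nu'}(x_i)\le c_\nu(x_i)$ for all $i$ with at least one strict inequality. A mechanism is efficient if all its outputs are.

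For $n=2k+1$ and agents indexed clockwise, PCD selects $x_i$ with probability equal to the length of the arc from $x_{i+k}$ to $x_{i+k+1}$, with indices modulo $n$.

Let $H_\theta=(\theta,\theta+\frac12)$. We use the standard identity
$$d(x,y)=\frac12\int_C\big(\mathbf 1_{H_\theta}(x)-\mathbf 1_{H_\theta}(y)\big)^2\,d\theta. \tag{1}$$

Call $\theta$ *generic* if neither $\theta$ nor $\hat\theta$ is a report. The *margin* at a generic point is
$$m(\theta)=|\{i:x_i\in H_\theta\}|-|\{i:x_i\notin H_\theta\}|.$$
Statements about $m$ on an arc always refer to its generic points. We have $m(\hat\theta)=-m(\theta)$, and the slope of $SC$ at $\theta$ is $-m(\theta)$. When $\theta$ crosses $y$ clockwise, $m$ falls by twice the number of agents at $y$ and rises by twice the number at $\hat y$.

A *drop* is a point where the sign of $m$, an element of $\{-,0,+\}$, decreases in the clockwise direction. A *rise* is a point where it increases. Every drop is a report, and the rises are exactly the antipodes of the drops.

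At most two drops can occur without a rise between them, and then the signs are $+,0,-$. In that case the closed arc between the two drops is called a *valley*. Every other drop is a valley by itself. The antipodal image of a valley is a *hill*.

Unless $m\equiv0$, valleys and hills exist and alternate around the circle. Every point of a valley is a local minimum of $SC$, possibly not a strict one. For odd $n$, all valleys are single points.

## 3 Results

### 3.1 Efficient Lotteries

We use three lemmas, proved in the Appendix. The first gives a sufficient condition for efficiency, and the second gives necessary conditions. The third is a standard consequence of strategyproofness (see Lu et al., 2010).

**Lemma 1.** *If $m\equiv0$, every lottery is efficient. Otherwise, every lottery supported on the valleys is efficient.*

**Lemma 2.** *Suppose the agents lie in a closed arc $J$ of length less than $\frac12$, and $\nu$ is efficient. Then:*

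*(a) $\nu$ is supported on $J$;*

*(b) within $J$, $\nu$ does not put positive probability strictly on both sides of any agent.*

**Lemma 3.** *Under a strategyproof mechanism, a group of agents with a common location cannot lower its cost by any joint misreport. With the other reports fixed, the group's truthful cost is continuous in its location.*

Our main result is the following.

**Theorem 4.** *For every $n$ there is an anonymous, strategyproof and efficient mechanism on the circle that selects only local minima of the social cost and has approximation ratio at most $2$. For odd $n$, it selects only reported points, and its social cost is at most that of PCD on every instance.*

Section 3.2 defines the mechanism and proves strategyproofness. Section 3.3 bounds its social cost and completes the proof. Sections 3.4–3.6 contain the converse results.

### 3.2 The Majority Walk

The **Majority Walk** (MW) works as follows.

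1. Toss a fair coin to choose a default direction.
2. At every generic point draw an arrow: clockwise if $m>0$, counterclockwise if $m<0$, and in the default direction if $m=0$.
3. Start at a uniformly random point and follow its arrow. Stop at the first point beyond which the arrows point backward, or after distance $\frac12$, whichever comes first. Place the facility there.

For odd $n$, neither the coin nor the distance limit matters. MW is then local search on the social cost from a random starting point.

**Lemma 5.** *Unless $m\equiv0$, MW ends in a valley with probability one.*

*Proof.* A walk that stops because the arrows reverse ends at a drop. Otherwise it goes from a generic point $w$ to $\hat w$, say clockwise. Then $m\ge0$ on $[w,\hat w]$, so $m\le0$ on $[\hat w,w]$ and $m(\hat w)=0$. Since $m\not\equiv0$, both halves contain nonzero values. The maximal zero arc around $\hat w$ is therefore preceded by $+$ and followed by $-$, so it is a valley. ∎

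**Theorem 6.** *MW is strategyproof.*

*Proof.* Let $M_1=\{m>0\}$ and $M_2=\{m\ge0\}$. Let $P_j$ be the set of pairs $(u,v)$ such that the clockwise arc $[u,v]$ is shorter than $\frac12$ and all its generic points lie in $M_j$.

Fix any $x\in C$, and put $R=H_x$ and $L=H_{\hat x}$. The slope $s$ of $d(x,\cdot)$ equals $+1$ on $R$ and $-1$ on $L$. We claim that
$$c_{MW}(x)=\frac14+\sum_{j=1}^2\Big(\operatorname{area}(P_j\cap R^2)-\operatorname{area}(P_j\cap L^2)\Big). \tag{2}$$

The starting point has expected distance $\frac14$ from $x$, so it remains to add the expected change along the walk. The set of clockwise arrows is $M_1$ or $M_2$, each with probability $\frac12$. Likewise, the set of counterclockwise arrows is the antipodal image of $M_1$ or of $M_2$, each with probability $\frac12$.

Up to null sets, a clockwise walk in $M_j$ starting at $u$ passes $v$ exactly when $(u,v)\in P_j$. There its distance from $x$ changes at rate $s(v)$. A counterclockwise walk in the antipodal image of $M_j$, starting at $\hat v$, passes $\hat u$ under the same condition. There the rate is $-s(\hat u)=s(u)$. Hence
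$$c_{MW}(x)=\frac14+\frac12\sum_{j=1}^2\iint_{P_j}\big(s(u)+s(v)\big)\,du\,dv .$$
Pairs with one end in $R$ and the other in $L$ contribute zero, which gives (2).

An arc shorter than $\frac12$ with both ends in $R$ lies inside $R$. So the area of $P_j\cap R^2$ depends only on $M_j\cap R$, and weakly increases when that set grows. The same holds for $L$.

Now let $x$ be an agent's true location. Her truthful report contributes $+1$ to $m$ throughout $L$ and $-1$ throughout $R$. Any other report weakly lowers $m$ on $L$ and weakly raises it on $R$, apart from finitely many points. It can therefore only shrink each $M_j\cap L$ and enlarge each $M_j\cap R$. By (2), her cost does not fall. ∎

### 3.3 Bounding the Social Cost

**Theorem 7.** *On every instance, $SC(MW)\le2\,OPT$. If $n$ is odd, then also $SC(MW)\le SC(PCD)$.*

*Proof.* Sum (1) over the agents, and note that $\theta$ and $\hat\theta$ contribute equally. For every lottery $\nu$ this gives
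$$SC(\nu)=\frac14\int_C\big(n-|m(\theta)|\big)\,d\theta+\int_{\{m>0\}}m(\theta)\,\nu(C\setminus H_\theta)\,d\theta. \tag{3}$$
The first term does not depend on $\nu$, so it is at most $OPT$.

Fix a generic $\theta$ with $m(\theta)>0$. Let $z_1\le\dots\le z_p$ be the reports in $H_\theta$, in clockwise order, and let $q=\lfloor n/2\rfloor+1$. Since $q\le p\le2q-1$, the points $a=z_{p-q+1}$ and $b=z_q$ are defined and satisfy $a\le b$.

For $\theta'\in(\hat b,\theta]$, the semicircle $H_{\theta'}$ contains the first $q$ of these reports. For $\theta'\in[\theta,a)$, it contains the last $q$. Thus $m>0$ on $(\hat b,a)$, and so $m<0$ on $(b,\hat a)$. Both arcs have length at most $\frac12$. Every walk that starts outside $[\hat a,\hat b]$ therefore ends in $[a,b]$, and
$$\Pr\nolimits_{MW}[Y\notin H_\theta]\le b-a .$$

For odd $n$, the arcs that PCD assigns to the agents outside $H_\theta$ make up exactly $[a,b]$. So PCD misses $H_\theta$ with probability $b-a$, and (3) gives the comparison.

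For any $n$, if $a<b$, pair the first $p-q+1$ reports in $H_\theta$ with the last $p-q+1$. Each pair is at distance at least $b-a$, so
$$OPT\ge(p-q+1)(b-a)\ge\tfrac12\,m(\theta)(b-a).$$
For MW, the last integrand in (3) is thus at most $2\,OPT$. The set $\{m>0\}$ has measure at most $\frac12$, so $SC(MW)\le2\,OPT$. ∎

*Proof of Theorem 4.* MW is anonymous by definition. It is strategyproof by Theorem 6 and efficient by Lemmas 1 and 5. Its outcomes are local minima by Lemma 5, since $SC$ is constant when $m\equiv0$. For odd $n$ they are drops, hence reports. Theorem 7 gives the cost bounds. ∎

The improvement over PCD is strict, for example, when an odd number $n\ge3$ of agents occupy distinct points of an open semicircle.

### 3.4 Instances with a Large Arc

Suppose some arc longer than $\frac12$ contains no agent. We regard the remaining arc as an interval of the real line. A *median* is the middle report if $n$ is odd, and any point between the two middle reports if $n$ is even.

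**Theorem 8.** *Every anonymous, strategyproof and efficient mechanism on the circle selects a median with probability one whenever the agents lie in an open semicircle.*

*Proof.* We use two consequences of Lemma 2 for such instances. If the lottery has mean $\mu$, then an agent at $x$ has cost $|\mu-x|$. In particular, if $\mu$ is an agent's location, the lottery selects $\mu$ for sure.

**Step 1: on two-point instances, a strict majority wins.** Call an arbitrary point $0$, and fix $1\le j<n/2$. Let $\nu_v$ be the outcome when $j$ agents report $v$ and the others report $0$. Put $G(v)=d(0,v)-c_{\nu_v}(v)$. By Lemma 3, $G$ is continuous. For $0<|v|<\frac12$, the lottery $\nu_v$ lies between $0$ and $v$, so $G(v)=\mathbb E|Y|$. We must show that this is zero.

Suppose $G(v)>0$, say for some $v\in(0,\frac12)$. An agent at any $v'\in(v/2,\frac12]$ strictly prefers every point of $(0,v]$ to $0$, and so strictly prefers $\nu_v$ to $0$. By Lemma 3, $G(v')>0$. Repeating this argument gives $G>0$ on $(0,\frac12]$. By continuity at the antipode of $0$, $G$ is also positive somewhere on the negative side. The same argument then makes it positive on that whole side.

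Now put $j$ agents at $-u$, another $j$ at $v$, and the remaining $n-2j\ge1$ at $0$, where $u,v\in[0,\frac18]$. Let $\mu(u,v)$ be the mean of the outcome. The two outer groups have costs $\mu+u$ and $v-\mu$, so $\mu$ is continuous in each variable.

Fix $v>0$. When $u=0$, the left group cannot gain by moving its reports. Thus
$$|\mu(u,v)|\ge\mu(0,v)=G(v)>0\quad\text{for all }u.$$
By continuity, $\mu(u,v)>0$ for all $u$. Symmetrically, $\mu(u,v)<0$ whenever $u>0$. This is a contradiction.

**Step 2: the median is a single point.** Call it $0$. Fewer than $n/2$ agents lie strictly on each side. First gather the agents of each side at that side's report closest to $0$. By Step 1, either group can obtain $0$ by reporting $0$. So the mean is both at least $0$ and at most $0$. If a side is empty, Step 1 gives mean $0$ directly.

We now rebuild the instance by moving agents outward. Suppose the mean is $0$ and the rightmost occupied point is $v_0>0$. Move some, but not all, of the agents there to a common point $v\ge v_0$, keeping the instance in an open semicircle. Let $\mu(v)$ be the new mean.

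The movers have cost $v-\mu(v)$. By Lemma 3, $\mu$ is continuous and $\mu(v)\ge0$. An agent remains at $v_0$, so the cost at $v_0$ is $|\mu(v)-v_0|$. By Lemma 3 again, this is at least $v_0$. Hence $\mu(v)=0$ or $\mu(v)\ge2v_0$, and continuity forces $\mu(v)=0$.

Finitely many such moves, and their mirror images, restore the instance. Its outcome has mean $0$, and so is $0$ for sure.

**Step 3: $n$ is even and the middle reports are $a<b$.** By Step 2, the middle agent at $a$ can obtain $b$ by reporting $b$. Her cost is therefore at most $b-a$. If the lottery put mass to the right of $b$, it would put none to the left of $b$, by Lemma 2(b). Her cost would then exceed $b-a$. Symmetrically, there is no mass to the left of $a$. ∎

### 3.5 The Price of Local Optimality

Call a point $y$ *balanced* if neither $H_y$ nor $H_{\hat y}$ contains more than $n/2$ agents. Every local minimum of $SC$ is balanced, since a small step toward a strict majority lowers $SC$.

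**Theorem 9.** *For odd $n$, every strategyproof mechanism that selects only balanced points has approximation ratio at least $2-O(\log\log n/\log n)$.*

Neither anonymity nor efficiency is assumed. By Theorem 4, the constant $2$ is tight.

*Proof.* We may assume that $n$ is large and that the ratio is at most $2$. Set
$$h=n^{-1/2},\qquad r=\lfloor n^{1/10}\rfloor,\qquad K=\tfrac{n+1}2-r.$$
We measure coordinates in units of $h$, so coordinate $x$ denotes the point $xh$.

For $\mathbf s\in\{-1,0,\dots,r+1\}^r$, consider the instance with

- $K$ agents at $0$ and $K$ agents at $r$;
- one agent at each of $1,\dots,r-1$;
- $r$ *far* agents, the $i$-th at the antipode of $s_i$.

There are $n$ agents, and any $K+r$ of them form a strict majority. Placing the facility at $0$ shows that
$$OPT\le(K+r)rh+\tfrac r2=Krh\,\big(1+O(n^{-1/2})\big). \tag{4}$$
We will find $\mathbf s$ for which *both* large clusters have cost at least about $rh$.

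**Step 1: convex cost functions.** Let $J=[0,r]$. The agents in $J$ form a strict majority, so every balanced point lies in $J$ or in its antipodal image $\hat J$. Let $p_{\mathbf s}$ be the probability of $\hat J$. Points of $\hat J$ have social cost at least $K/2$, so (4) gives $p_{\mathbf s}=O(rh)$. Put
$$\eta=r\max_{\mathbf s}p_{\mathbf s}=O(n^{-3/10}),\qquad f_{\mathbf s}(x)=\mathbb E\big[|x-Y|\,\mathbf 1_{Y\in J}\big]+\frac{p_{\mathbf s}}{2h}.$$
The function $f_{\mathbf s}$ is nonnegative, convex and 1-Lipschitz. For $x\in J$, the true cost at $x$, divided by $h$, lies between $f_{\mathbf s}(x)-\eta$ and $f_{\mathbf s}(x)$. We need three more facts, in which $1\le b\le r$.

**(A)** *If $x\in J$, and $\mathbf s'$ differs from $\mathbf s$ only in coordinates where $s_i=x$, then $f_{\mathbf s}(x)\ge f_{\mathbf s'}(x)-\eta$.*

Indeed, the far agents at the antipode of $x$ want to maximize the cost at $x$, and Lemma 3 applies to them.

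**(B)** *If $s_i=r+1$ for all $i\ge b$, then $f_{\mathbf s}(b)\ge f_{\mathbf s}(b-1)+1-\eta$.*

To see this, take $y\in(b-1,r]$. The open semicircle counterclockwise of $y$ contains the $K$ agents at $0$, the agents at $1,\dots,b-1$, and $r-b+1$ far agents. These are $K+r$ agents, so $y$ is not balanced. Hence $f_{\mathbf s}$ has slope $1-p_{\mathbf s}$ on $[b-1,b]$.

**(C)** *If $s_i=-1$ for all $i\le b$, then $f_{\mathbf s}(b-1)\ge f_{\mathbf s}(b)+1-\eta$.*

This is the mirror image of (B).

**Step 2: a random instance.** The construction is a discrete form of the random cutouts of Mandelbrot (1972). Let $\rho=\ln\ln r/\ln r$. Draw independent integers $\ell_b\in\{0,\dots,b\}$, for $b=1,\dots,r$, with
$$\Pr[\ell_b\ge j]=\rho/j\qquad(1\le j\le b).$$
Start from $\mathbf s^0=(r+1,\dots,r+1)$. Obtain $\mathbf s^b$ from $\mathbf s^{b-1}$ by replacing $s_i$ with $\min(s_i,b-\ell_b)$ for every $i\le b$. The final vector $\mathbf s=\mathbf s^r$ satisfies
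$$s_i=\min_{b\ge i}(b-\ell_b)\in\{0,\dots,i\}.$$

**Step 3: the cost at $r$.** Fix $b$ and $\mathbf s^{b-1}$. Let $g_j$ be the function $f_{\mathbf s^b}$ that results when $\ell_b=j$, and let $v_j=g_j(b)$.

When $\ell_b=0$, only coordinate $b$ changes, and its new value is $b$. By (A) and (B),
$$v_0\ge f_{\mathbf s^{b-1}}(b-1)+1-2\eta. \tag{5}$$

Define the chord slopes $D_j=(v_j-g_j(b-j))/j$ for $1\le j\le b$, and put $D_0=1$. The vectors for $\ell_b=j$ and $\ell_b=j-1$ differ only in coordinates where the former equals $b-j$. Therefore
$$g_j(b-j)\ \ge\ g_{j-1}(b-j)-\eta\ \ge\ v_{j-1}-jD_{j-1}-\eta .$$
The first inequality is (A). The second is convexity when $j\ge2$, and the Lipschitz bound when $j=1$. Rearranging gives
$$\frac{v_j-v_{j-1}}j\ge D_j-D_{j-1}-\frac\eta j .$$
The slopes telescope, and $D_b\ge-1$. Hence
$$\mathbb E\,v_{\ell_b}=v_0+\rho\sum_{j=1}^b\frac{v_j-v_{j-1}}j\ \ge\ v_0-2\rho-O(\eta\log r).$$
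Combining this with (5) for $b=1,\dots,r$, and using $f_{\mathbf s^0}(0)\ge0$, we get
$$\mathbb E f_{\mathbf s}(r)\ge r\big(1-2\rho-O(\eta\log r)\big). \tag{6}$$

**Step 4: the cost at $0$.** Let $U$ be the number of indices with $s_i=i$. For $b=0,\dots,r$, obtain $\mathbf t^b$ from $\mathbf s$ by changing every entry that is at most $b$ to $-1$. By (A),
$$f_{\mathbf s}(0)\ge f_{\mathbf t^0}(0)-\eta,\qquad f_{\mathbf t^{b-1}}(b)\ge f_{\mathbf t^b}(b)-\eta\quad(1\le b\le r).$$
If $s_b<b$, the first $b$ entries of $\mathbf t^{b-1}$ equal $-1$. Then (C) gives $f_{\mathbf t^{b-1}}(b-1)-f_{\mathbf t^{b-1}}(b)\ge1-\eta$. If $s_b=b$, this difference is still at least $-1$. Summing over $b$ gives
$$f_{\mathbf s}(0)\ge r-2U-(2r+1)\eta .$$

The event $s_i=i$ says that $\ell_b\le b-i$ for all $b\ge i$. Its probability is
$$\prod_{j=1}^{r-i+1}\Big(1-\frac\rho j\Big)\le(r-i+1)^{-\rho}.$$
So $\mathbb EU\le r^{1-\rho}/(1-\rho)=O(r/\ln r)$, and
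$$\mathbb Ef_{\mathbf s}(0)\ge r\big(1-O(1/\ln r)-O(\eta)\big). \tag{7}$$

By (6) and (7), some $\mathbf s$ satisfies $f_{\mathbf s}(0)+f_{\mathbf s}(r)\ge(2-O(\rho))r$. On that instance, the two large clusters alone have total cost at least
$$Kh\big(f_{\mathbf s}(0)+f_{\mathbf s}(r)-2\eta\big)\ge(2-O(\rho))Krh .$$
Dividing by (4) proves the theorem. ∎

### 3.6 Beyond Local Optima

An efficient lottery may use unbalanced points, so Theorem 9 does not cover all efficient mechanisms. A weaker bound holds without the balance assumption.

**Theorem 10.** *Let $\gamma<1/\ln2$. For all sufficiently large odd $n$, every anonymous, strategyproof and efficient mechanism on the circle has approximation ratio greater than $\gamma$.*

*Proof sketch.* Take two equal clusters close to each other, and one agent whose antipode lies between them. By Theorem 8, she can obtain either cluster's location by joining it. Efficiency confines the lottery to the three reports. The clusters' incentives limit how quickly their probabilities can respond to her position. To keep her truthful, the mechanism must then select her own distant location often enough to give the bound. The full proof is in the Appendix. ∎

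## 4 Discussion

On a circle, lotteries reconcile strategyproofness with anonymity and ex-ante efficiency for every number of agents. These axioms also force the median on every instance contained in an open semicircle, which they do not do on a line. For odd $n$, MW selects only reports, so it also applies to discrete cycles with arbitrary edge lengths.

We do not improve the upper bound of $3/2$ for unrestricted mechanisms. Theorem 9 shows that, for large odd $n$, no mechanism confined to local optima can even match it. The best asymptotic ratio under anonymity and efficiency alone remains open: for odd $n$ it lies between $1/\ln2$ and $2$.

## References

- N. Alon, M. Feldman, A. D. Procaccia and M. Tennenholtz (2009). Strategyproof approximation mechanisms for location on networks. arXiv:0907.2049.
- Chan, Lin and Wang (2026). The $3/2$ bound on the cycle, cited as reported in Rogowski and Dziubiński (2026), reference [CLW26] there.
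- I. Farjoun and R. Meir (2025). Strategyproof facility location for five agents on a circle using PCD. arXiv:2510.17435.
- A. Hylland (1980). Strategy proofness of voting procedures with lotteries as outcomes and infinite sets of strategies. Manuscript, University of Oslo.
- P. Lu, X. Sun, Y. Wang and Z. A. Zhu (2010). Asymptotically optimal strategy-proof mechanisms for two-facility games. *ACM EC*.
- B. Mandelbrot (1972). Renewal sets and random cutouts. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 22.
- R. Meir (2019). Strategyproof facility location for three agents on a circle. *SAGT*. arXiv:1902.08070.
- H. Moulin (1980). On strategy-proofness and single peakedness. *Public Choice* 35.
- K. Rogowski and M. Dziubiński (2025). Improved approximation ratio for strategyproof facility location on a cycle. *IJCAI*. arXiv:2505.12943.
- K. Rogowski and M. Dziubiński (2026). Search and verification for strategyproof facility location on metric graphs. arXiv:2611.05092.
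- J. Schummer and R. V. Vohra (2002). Strategy-proof location on a network. *Journal of Economic Theory* 104.
- L. Zhou (1990). On a conjecture by Gale about one-sided matching problems. *Journal of Economic Theory* 52.

## A Appendix

### Proof of Lemma 1

If $m\equiv0$, the social cost is constant, so no Pareto improvement exists. Otherwise, let $F$ be the continuous function that equals $0$ on valleys, equals $1$ on hills, and is affine on the arcs between them. Then $F(\hat y)=1-F(y)$.

At each drop $y$, the slope of $F$ jumps up by some $2\lambda_y>0$. At $\hat y$ it jumps down by the same amount, and there are no other jumps. The slope of $d(y,\cdot)$ jumps by $+2$ at $y$ and by $-2$ at $\hat y$. A continuous function on the circle with constant slope is constant, so
$$F=\text{const}+\sum_{\text{drops }y}\lambda_y\,d(y,\cdot).$$

Let $\nu$ be supported on the valleys, and let $\nu'$ be at least as good for every agent. Every drop is an agent's location, so
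$$0\le\int F\,d\nu'=\int F\,d(\nu'-\nu)=\sum_{\text{drops }y}\lambda_y\big(c_{\nu'}(y)-c_\nu(y)\big)\le0 .$$
Thus $\nu'$ is also supported on the valleys, and the two lotteries have equal costs at all drops. We show that every other agent is indifferent as well.

Let $O$ be the union of the interiors of all valleys and hills. It contains no drop. For $x\notin O$, the function $d(x,\cdot)$ is affine on each valley. In both lotteries, replace each point of a valley by the lottery on that valley's endpoints with the same mean. This preserves all costs outside $O$.

Let $\delta$ be the difference of the two resulting lotteries. It is supported on the drops and has total mass zero. Also, $\int d(x,y)\,d\delta(y)=0$ at every drop $x$. By (1),
$$0=\iint d(x,y)\,d\delta(x)\,d\delta(y)=-\int_C\delta(H_\theta)^2\,d\theta .$$
So $\delta(H_\theta)=0$ for every generic $\theta$. When $\theta$ crosses a drop $y$, this quantity changes by $\delta(\{\hat y\})-\delta(\{y\})$, and $\hat y$ is not a drop. Hence $\delta=0$, and all agents outside $O$ are indifferent.

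Finally, consider an agent in $O$. The margin is zero on both sides of her, so there is an agent at her antipode. Their costs sum to $\frac12$ under every lottery. Neither is worse off under $\nu'$, so neither is better off. ∎

### Proof of Lemma 2

(a) Write $J=[0,t]$ with $t<\frac12$. Every agent strictly prefers $t$ to any point of $(t,\frac12]$, and $0$ to any point of $[t-\frac12,0)$. Each remaining point outside $J$ is $\hat s$ for some $s\in(0,t)$. For $x\in J$,
$$|x-(t-s)|\le t-|x-s|<\tfrac12-|x-s|=d(x,\hat s).$$
The first inequality holds because $|x-(t-s)|+|x-s|$ is convex in $x$ and equals $t$ at both ends of $J$. So every agent strictly prefers $t-s$ to $\hat s$. Any mass outside $J$ can therefore be moved so as to help everyone.

(b) Suppose $\nu$ has mass on both sides of an agent at $x$. Let the two conditional distributions have means $x-\alpha$ and $x+\beta$, where $\alpha,\beta>0$. For a small $\varepsilon>0$, remove mass $\varepsilon\beta$ proportionally from the left and $\varepsilon\alpha$ proportionally from the right, and put it at $x$. The removed mass has mean $x$, so by Jensen's inequality nobody loses. The agent at $x$ strictly gains. ∎

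### Proof of Lemma 3

Change the group's reports one at a time. Each change is a unilateral deviation by a truthful agent at the common location, so it cannot lower the cost at that location.

Let $\nu_v$ be the outcome when the whole group reports $v$. Its truthful cost at $x$ is then $\min_v c_{\nu_v}(x)$. This is a minimum of 1-Lipschitz functions of $x$, so it is continuous. ∎

### Proof of Theorem 10

Suppose such mechanisms, with ratio at most $\gamma$, exist for infinitely many $n=2k+1$. We show that $\gamma\ge1/\ln2$.

Use coordinates in units of $h=n^{-1/2}$. For fixed reals $a<s<b$ and large $n$, put $k$ agents at $a$, $k$ agents at $b$, and one agent at the antipode of $s$.

**Only reports are selected.** Each of the three arcs between consecutive reported locations is shorter than $\frac12$, and contains the antipode of the third location in its interior. Replace an interior outcome by the lottery on the arc's endpoints with the same mean. The agents at the endpoints are indifferent. The agents at the third location strictly gain, since their distance is concave on the arc with a kink inside it. So efficiency confines the lottery to the three reports.

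**Passing to a limit.** We have $OPT\le k(b-a)h+\frac12$. So the costs at $a$ and $b$ sum to at most $(\gamma(b-a)+o(1))h$, and the lone agent is selected with probability $O(h)$. On $[a,b]$, the cost divided by $h$ is therefore a bounded affine function plus an error $O(h)$.

Take limits along a fixed nonprincipal ultrafilter on the sequence of $n$. We obtain nonnegative affine functions $f_{a,s,b}$ on $[a,b]$, one for each triple, satisfying:

1. $f_{a,s,b}(s)\ge f_{a,s',b}(s)$ for every $s'\in(a,b)$;
2. $f_{a,s,b}(s)\ge\max(s-a,\,b-s)$;
3. $f_{a,s,b}(a)\le f_{a',s,b}(a)$ for $a'<a$, and $f_{a,s,b}(b)\le f_{a,s,b'}(b)$ for $b'>b$;
4. $f_{a,s,b}(a)+f_{a,s,b}(b)\le\gamma(b-a)$.

Conditions 1 and 2 hold because the lone agent wants to maximize the cost at $s$, and by Theorem 8 she can obtain $a$ or $b$. Condition 3 is Lemma 3 for the clusters. Condition 4 is the cost bound above.

**Symmetrizing.** The families satisfying 1–4 form a nonempty convex set, which is compact in the product topology. The maps $x\mapsto\lambda x+\tau$ with $\lambda\ne0$ act on it continuously and affinely, by changing coordinates and multiplying costs by $|\lambda|$.

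By the Markov–Kakutani theorem, a commuting family of continuous affine self-maps of a nonempty compact convex set has a common fixed point. Apply it first to the translations. Then apply it to the maps $x\mapsto\lambda x$, which preserve the set of translation-invariant families. We may thus assume that the family is invariant under all these maps.

Put $W(s)=f_{0,s,1}(0)$ and $V(s)=f_{0,s,1}(1)$. Reflection gives $W(\frac12)=V(\frac12)$. So by condition 4, the number $\Gamma=2V(\frac12)$ is at most $\gamma$.

**Bounding $V$.** Let $0<s'<s<1$, and choose $a\in(0,s)$ with $s'=(s-a)/(1-a)$. Condition 3 gives $f_{a,s,1}(a)\le f_{0,s,1}(a)$, that is,
$$(1-a)W(s')\le(1-a)W(s)+aV(s).$$
Since $a/(1-a)=(s-s')/(1-s)$, this says
$$W(s')-W(s)\le\frac{s-s'}{1-s}\,V(s).$$
Condition 1 at $s'$ gives $s'\big(V(s)-V(s')\big)\le(1-s')\big(W(s')-W(s)\big)$. Together,
$$V(s')\ge V(s)\left(1-\frac{s-s'}{s'}\cdot\frac{1-s'}{1-s}\right).$$
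Multiply these inequalities along finer and finer partitions of $[s_0,\frac12]$, where $0<s_0<\frac12$. The product of the factors tends to $\exp\big(-\int_{s_0}^{1/2}ds/s\big)=2s_0$. Hence $V(s)\ge\Gamma s$ for $0<s\le\frac12$.

**Integrating.** For $x=s/(1-s)$, let
$$\Psi(x)=\frac{f_{0,s,1}(s)}{1-s}=W(s)+xV(s).$$
By condition 1, $\Psi(x)=\max_{s'}\big(W(s')+xV(s')\big)$. So $\Psi$ is convex, with subgradient $V(s)$ at $x$. By condition 2, $\Psi\ge1$. Therefore
$$\Gamma=\Psi(1)\ \ge\ 1+\int_0^1\frac{\Gamma x}{1+x}\,dx\ =\ 1+\Gamma(1-\ln2).$$
It follows that $\gamma\ge\Gamma\ge1/\ln2$. ∎
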